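# Optimal Correlated Equilibria in Extensive-Form Games Without Depth Dependence: Approximation Schemes and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a timeable game with branching factor $b$, depth $d$ and information complexity $k$, Zhang, Farina, Celli and Sandholm compute an optimal *normal-form coarse correlated equilibrium* (NFCCE) in time $O^*((b+1)^k)$. For *extensive-form coarse correlated equilibrium* (EFCCE) and *extensive-form correlated equilibrium* (EFCE), their bounds are $O^*((b+d-1)^k)$ and $O^*((bd)^k)$.

We remove the depth from both bounds by allowing an error $\varepsilon$ in the incentive constraints, and none in the objective. Our algorithm finds an $\varepsilon$-EFCE or $\varepsilon$-EFCCE at least as valuable as the best exact one in time $O^*((b+1+6/\varepsilon)^k)$. With $n$ players its time is also $O^*(e^{2n/\varepsilon}(b+1)^k)$, which is the NFCCE bound when $n$ and $\varepsilon$ are fixed. If player actions are public, $b$ can be replaced by $2$.

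We also show that the error is unavoidable. Exact optimal EFCCE and EFCE are W[1]-hard in $k$, even with two players and $b=2$, and the earlier exponents are optimal under the strong exponential time hypothesis. For EFCE, we prove matching conditional lower bounds for both of our running times.

## 1 Introduction

A mediator who recommends actions can often lead self-interested players to better outcomes than independent play. In a sequential game, what the mediator can achieve depends on when a player may stop obeying. In an NFCCE she must decide before play begins. In an EFCCE [5] she may leave at any decision point, before hearing its recommendation. In an EFCE [17] she may leave after hearing it.

Finding some equilibrium of each kind takes polynomial time [9]. Optimizing a linear objective is NP-hard [17], and the threshold problems are NP-complete [3]. Polynomial algorithms are known for two-player games without chance [17] and, more generally, for triangle-free games [7].

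For general timeable games, the best bounds we know are those of Zhang, Farina, Celli and Sandholm [18], quoted above. Their *correlation DAG* builds on the team belief DAG [19, 2]. Later learning algorithms [20] compute approximately optimal equilibria, but they work over the same strategy space and inherit its dependence on $d$.

It is shown in [18] that linear optimization over this space is W[1]-hard for EFCCE and EFCE, even when $b=2$. That paper leaves open whether the equilibrium problems themselves are hard, or whether their special structure permits a faster method. We show that the exact problems are hard, and that the special structure does permit a faster method once a small incentive error is allowed.

**Contributions and paper structure.** Our results fall into three groups.

- *Conceptual contributions.* The correlation DAG remembers enough to evaluate every deviation. We show that, for any fixed Lagrange multipliers, remembering $O(1/\varepsilon)$ extra events per player is enough. We call such a choice of events a *sketch* (Section 3). The sketch changes with the multipliers, so the full strategy space is never represented.

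- *Algorithmic contributions.* All our algorithms are deterministic and lose nothing in the objective.
  1. Our main result (Theorem 5.2) removes $d$ from the EFCCE and EFCE bounds. For constant $b$ and $\varepsilon$, it gives polynomial time whenever $k$ is logarithmic in the game size. Earlier bounds needed constant depth for this.
  2. With public player actions, $b$ disappears as well. For EFCE, the method of [18] gains nothing from this assumption.
  3. At a polylogarithmic cost in the base, the error can be made proportional to the probability of reaching the decision point (Theorem 5.4). For EFCCE, this also bounds the *total gap*, which allows a player to combine many triggers.

- *Complexity-theoretic contributions.*
  1. The exact problems are W[1]-hard, and the exponents in [18] are optimal under SETH. Our factor $2^{O(1/\varepsilon)}$ is optimal under Gap-ETH (Theorem 6.1).
  2. For EFCE, our exponent of $1/\varepsilon$ is optimal under SETH, and the total-gap guarantee cannot be matched unless FPT = W[1] (Theorem 6.3).

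| Guarantee | EFCCE | EFCE |
|---|---|---|
| Exact [18] | $(b+d-1)^k$ | $(bd)^k$ |
| Exact, public actions [18] | $d^k$ | $(bd)^k$ |
| Error $\varepsilon$ **[this paper]** | $(b+1+6/\varepsilon)^k$ | $(b+1+6/\varepsilon)^k$ |
| Fixed $n,\varepsilon$ **[this paper]** | $(b+1)^k$ | $(b+1)^k$ |
| Fixed $n,\varepsilon$, public actions **[this paper]** | $3^k$ | $3^k$ |

*Table 1: Running times, up to polynomial factors, for attaining the objective value of the best exact equilibrium.*

## 2 Preliminaries

### 2.1 Extensive-Form Games

A game has $n$ players with perfect recall and a tree with $N$ nodes and depth $d$. Players have at most $b\ge2$ actions at each node. The game is *timeable*: each information set (infoset) lies in one level of the tree. We write $p(h)$ for the product of the chance probabilities on the path to node $h$.

Each terminal node $z$ has utilities $u_i(z)\in[0,1]$ and an arbitrary objective value $g(z)$. All data are rational. The notation $O^*$ hides a polynomial of absolute degree in the input length.

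Player $i$ has a *decision tree* $T_i$, rooted at her empty sequence. The children of a sequence are the infosets that directly follow it, and the children of an infoset $I$ are the sequences $Ia$. We speak of *vertices* of $T_i$ and *nodes* of the game. Put $\bar v=I$ if $v=Ia$, and $\bar v=v$ otherwise. We use $\preceq$ for ancestry, and $v\preceq h$ means that the path to $h$ passes through $v$.

A pure profile $x$ selects an action at every infoset. Let $x[v]\in\{0,1\}$ indicate that $x$ selects all actions on the path to the vertex $v$. Let $x_i[h]$ indicate that it selects all of player $i$'s actions on the path to $h$. Put $x_{-i}[h]=\prod_{j\ne i}x_j[h]$ and $x[h]=\prod_jx_j[h]$. We write $z\sim x$ for the outcome of playing $x$, and $g(x)=\mathbb E_{z\sim x}g(z)$. Functions of $x$ extend to distributions $\mu$ over pure profiles by taking expectations.

For $v\in T_i$, the probability that play passes through $v$ is
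$$q_v(x)=x[v]\,\rho_v(x),\qquad\text{where}\quad \rho_v(x)=\sum_{h\in\bar v}p(h)x_{-i}[h],$$
with $\rho_v=1$ at the root. We use two facts.

- **(F1)** If $v\preceq v'$, then $\rho_{v'}(x)\le\rho_v(x)$. To see this, change $x_i$ so that $x[v']=1$ and compare $q_{v'}$ with $q_v$.
- **(F2)** If $S$ is an antichain of $T_i$, then $\sum_{v\in S}q_v(x)\le1$, because a play meets at most one member of $S$.

The following notions are from [18]. Join two nodes in the same level if some infoset contains a descendant of each, counting a node as its own descendant. The connected components are the *public states*. Every infoset lies in one public state, and each terminal node is a public state by itself. Parents of joined nodes are equal or joined, so the public states form a tree.

For a public state $P$, let $K(P)$ contain, for every $h\in P$ and every player, that player's last infoset at or above $h$, if she has one. The *information complexity* is $k=\max_P|K(P)|$.

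The game has *public player actions* if, whenever $P$ contains a player's node, each set $\{ha:h\in P,\ a\text{ is available at }h\}$ is a union of public states.

### 2.2 Exact and Approximate Correlated Equilibria

A *trigger* $\tau$ is an infoset for EFCCE and a sequence for EFCE. On meeting $\tau$, its owner $i$ switches to a *continuation* $y$, which is a sequence-form strategy for the subtree of $T_i$ rooted at $\bar\tau$. Her gain is
$$G_\tau(x,y)=x[\tau]D_\tau(x,y)-U_\tau(x),$$
where
$$D_\tau(x,y)=\sum_{z\succeq\bar\tau}p(z)y[z]x_{-i}[z]u_i(z),\qquad U_\tau(x)=\sum_{z\succeq\tau}p(z)x[z]u_i(z).$$

**Definition 2.1.** A distribution $\mu$ is an *$(\varepsilon,\delta)$-equilibrium* if
$$G_\tau(\mu,y)\le\varepsilon+\delta\,q_{\bar\tau}(\mu)\qquad\text{for all }\tau,y.$$
Let OPT be the largest value of $g(\mu)$ over exact equilibria, that is, those with $\varepsilon=\delta=0$. An *$(\varepsilon,\delta)$-solution* is an $(\varepsilon,\delta)$-equilibrium with $g(\mu)\ge\mathrm{OPT}$. We omit $\delta$ when it is zero.

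Exact equilibria exist, since every Nash equilibrium is one. An $\varepsilon$-equilibrium is the usual approximate notion based on trigger deviations (see, e.g., [6]).

**Definition 2.2.** The *total gap* of $\mu$ is the maximum of $\sum_{\tau\in S}G_\tau(\mu,y_\tau)$ over antichains $S$ of one player's triggers and continuations $y_\tau$.

This sum is the gain of a player who obeys until she meets some trigger in $S$.

## 3 Optimal Correlation via Sketches

Depth enters the bounds of [18] for the following reason. If the recommendations do not lead to an infoset, the mediator must still remember where they left the path to it, because a deviator may have been triggered there. We will remember this only roughly.

### 3.1 Sketches

**Definition 3.1.** A *sketch* has a set $M$ of non-root vertices, called *marks*. Each trigger $\tau$ is either *dropped* or given an *anchor* $\alpha(\tau)\preceq\tau$, which is a mark or a root. Its *error* is
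$$\mathrm{err}_\tau(x)=\begin{cases}q_\tau(x)&\text{if $\tau$ is dropped},\\ (x[\alpha(\tau)]-x[\tau])\,\rho_\tau(x)&\text{otherwise.}\end{cases}$$
The sketch is *$(\varepsilon,\delta)$-accurate* for multipliers $\lambda\ge0$ if, for every pure profile $x$,
$$\sum_\tau\lambda_\tau\,\mathrm{err}_\tau(x)\le\sum_\tau\lambda_\tau\big(\varepsilon+\delta q_{\bar\tau}(x)\big).\tag{1}$$

Call a function of $x$ *$M$-local* if it is an explicit linear combination of monomials $x[z]$ and $x[v]x_{-i}[z]$, where $z$ is terminal, $v\in T_i$ is a mark or the root, and $\bar v\preceq z$.

**Lemma 3.2.** For every $\tau$ and $y$, one can construct in polynomial time an $M$-local function $\tilde G_\tau(\cdot,y)$ such that
$$\tilde G_\tau(x,y)\le G_\tau(x,y)\le\tilde G_\tau(x,y)+\mathrm{err}_\tau(x).$$

*Proof.* We have $\sum_{z\succeq\bar\tau}p(z)y[z]x_{-i}[z]=\rho_\tau(x)$. Hence $0\le D_\tau\le\rho_\tau$, and $\rho_\tau-D_\tau$ is a linear combination of the $x_{-i}[z]$ with $z\succeq\bar\tau$.

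If $\tau$ is dropped, take $\tilde G_\tau=-U_\tau$. Then $G_\tau-\tilde G_\tau=x[\tau]D_\tau\in[0,q_\tau]$. Otherwise take
$$\tilde G_\tau=q_\tau-x[\alpha(\tau)](\rho_\tau-D_\tau)-U_\tau.$$
This is $M$-local because $q_\tau=\sum_{z\succeq\tau}p(z)x[z]$. Moreover,
$$G_\tau-\tilde G_\tau=(x[\alpha(\tau)]-x[\tau])(\rho_\tau-D_\tau)\in[0,\mathrm{err}_\tau].\qquad\square$$

### 3.2 From Sketches to Equilibria

Jiang and Leyton-Brown [11] reduce optimal correlation to maximizing a Lagrangian, and Barman and Ligett [1] give an approximate version. We follow that approach. As in the Ellipsoid Against Hope algorithm [14], our oracle only has to meet a threshold. The one-sided error in Lemma 3.2 is what preserves the objective exactly.

We use the following result [8, Theorem 6.4.1]. Given a separation oracle for a rational polyhedron and a bound on the encoding length of its defining inequalities, one can decide in oracle-polynomial time whether it is empty.

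**Lemma 3.3.** Suppose that for every rational $\lambda\ge0$ one can construct, in polynomial time, an $(\varepsilon,\delta)$-accurate sketch whose local functions can be maximized over pure profiles in time $O^*(T)$. Then an $(\varepsilon,\delta)$-solution can be computed in time $O^*(T)$.

*Proof.* Let $\mathcal Y$ be the cone of tuples $Y=(\lambda_\tau,\lambda_\tau y_\tau)_\tau$ with $\lambda\ge0$. The homogenized sequence-form constraints describe it in polynomial size. The function
$$L(x,Y)=g(x)-\sum_\tau\lambda_\tau\big(G_\tau(x,y_\tau)-\varepsilon-\delta q_{\bar\tau}(x)\big)$$
is affine in $Y$. For a set $X$ of pure profiles, let $\mathrm{val}(X)$ be the best objective value of an $(\varepsilon,\delta)$-equilibrium supported on $X$, or $-\infty$ if there is none. By LP duality,
$$\mathrm{val}(X)=\inf_{Y\in\mathcal Y}\max_{x\in X}L(x,Y),\tag{2}$$
and the infimum is attained when it is finite.

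*The oracle.* Given $Y\in\mathcal Y$, build the sketch for its multipliers. Find a maximizer $x^*$ of the local function
$$F(x)=g(x)-\sum_\tau\lambda_\tau\tilde G_\tau(x,y_\tau).$$
If $\mu^*$ is an optimal exact equilibrium, then
$$L(x^*,Y)\ge F(x^*)\ge F(\mu^*)\ge g(\mu^*)=\mathrm{OPT}.\tag{3}$$
The first inequality uses Lemma 3.2 and (1). The third uses $\tilde G_\tau(\mu^*,y_\tau)\le G_\tau(\mu^*,y_\tau)\le0$.

*Testing a threshold $\theta$.* Run the emptiness algorithm on
$$Q=\{Y\in\mathcal Y: L(x,Y)\le\theta\text{ for all pure }x\}.$$
Separate queries outside $\mathcal Y$ directly. For other queries, compute $x^*$, and return its inequality if it is violated. There are three possible outcomes.

- Some $x^*$ gives no violation. We stop, and (3) gives $\mathrm{OPT}\le\theta$.
- The algorithm reports $Q\ne\emptyset$. Applying (3) to a point of $Q$ again gives $\mathrm{OPT}\le\theta$.
- The algorithm reports $Q=\emptyset$. Let $X$ be the polynomially many profiles returned. The same run is valid for the polyhedron defined by $\mathcal Y$ and $X$ alone, so that polyhedron is empty too. By (2), $\mathrm{val}(X)>\theta$.

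*Bisection.* Program (2) has polynomially many variables, and each of its constraints has polynomial encoding length. The same holds for the corresponding program for OPT. So OPT and every finite $\mathrm{val}(X)$ have denominators at most $2^B$, for a polynomial $B$ independent of $X$.

Bisection on $[\min g-1,\max g]$ yields a polynomial-size set $X$ with $\mathrm{val}(X)>\mathrm{OPT}-2^{-2B}$. It follows that $\mathrm{val}(X)\ge\mathrm{OPT}$. Finally, solve the LP defining $\mathrm{val}(X)$. It has polynomial size once each maximization over continuations is dualized. $\square$

## 4 Optimizing over a Sketch

We maximize local functions by dynamic programming over public states. The method is that of the belief DAGs of [18, 19], except that past recommendations are remembered only through the marks.

A mark $v$ is *visible* from an infoset $J$ of the same player if $\bar v\preceq J$. It is visible from $P$ if it is visible from some $J\in K(P)$. The *load* of $M$ is the largest number of marks visible from one public state.

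### 4.1 Analyzing the Number of States

**Lemma 4.1.** If $M$ has load $\ell$, any $M$-local function can be maximized in time $O^*((b+1+\ell/k)^k)$.

*Proof.* The *state* of $x$ at $P$ lists $x[v]$ for all marks visible from $P$, and $x[Ja]$ for all $J\in K(P)$ and all actions $a$ at $J$. Call $J\in K(P)$ *new* if $J\subseteq P$, and *old* otherwise. The *entry state* is obtained by deleting the entries $x[v]$ with $\bar v$ new, and then adding $x[J]$ for each new $J$. We make three observations.

1. The state at the parent $P^-$ determines the entry state at $P$. Indeed, old infosets belong to $K(P^-)$, as does the infoset preceding any new one. So every mark retained in the entry state is also visible from $P^-$.
2. The states with a given entry state correspond bijectively to the choices of actions at the new infosets with $x[J]=1$.
3. The state at a terminal node $z$ determines all monomials belonging to $z$.

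Disjoint subtrees of the public tree contain disjoint sets of infosets. Backward induction therefore finds a maximizer: for each entry state, maximize over its states the sum of the children's values. States can be generated from the top down, and the work per state is polynomial.

To count states, assign each mark visible from $P$ to one $J\in K(P)$ from which it is visible. Suppose $J$ receives $\ell_J$ marks. Each is either an *on-path* mark $v\preceq J$ or a *side* mark, meaning a sequence $Ia$ with $I\preceq J$ and $Ia\not\preceq J$. Consider these marks together with the at most $b$ bits $x[Ja]$. There are three cases.

- Some side mark equals $1$. This fixes where and how $x$ leaves the path, and so determines all the values.
- No side mark equals $1$, but one of the bits does. The bits are mutually exclusive, and all on-path marks equal $1$.
- Neither occurs. Then the on-path marks equal to $1$ form a prefix.

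Together these give at most $b+1+\ell_J$ possibilities. By the AM–GM inequality, padding to $k$ factors if necessary,
$$\prod_{J\in K(P)}(b+1+\ell_J)\le(b+1+\ell/k)^k.\qquad\square$$

**Remark 4.2.** Anchoring every trigger at itself gives zero error. The values associated with $J$ are determined by the sequence at which $x$ leaves the path, and there are at most $(b-1)d+1$ such sequences. For EFCCE, the action taken at a departure above $J$ is irrelevant, which leaves $b+d-1$ possibilities. Our framework thus recovers the exact EFCE and EFCCE running times of [18].

### 4.2 Public Player Actions

For NFCCE and EFCCE, [18] removes $b$ by splitting public decisions into binary ones. This changes the triggers of an EFCE. We instead split decisions inside the dynamic program, after the sketch has been fixed.

**Lemma 4.3.** With public player actions, the time in Lemma 4.1 improves to $O^*((3+\ell/k)^k)$.

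*Proof.* If a public state contains a player's node, each of its children is reached by a single action label. So if $J$ is old at $P$, all nodes of $P$ below $J$ followed the same action $a_J$ there. Apart from marks, we need to keep only the bit $x[Ja_J]$.

If $P$ has new infosets, list its action labels as $a_1,\dots,a_L$ and split the maximization into stages.

- In stage $0$, each new $J$ with $x[J]=1$ either selects a marked action or remains *pending*.
- In stage $t\ge1$, some of the pending infosets at which $a_t$ is an unmarked action select it. The entry states of the children labelled $a_t$ are now known, and we collect their values.

An infoset may remain pending only while it has an unmarked action left.

A transition in stage $t$ is determined by the visible marks, the bit $x[Ja_J]$ for each old $J$, and the two bits $x[Ja_t]$ and $\sum_{t'>t}x[Ja_{t'}]$ for each new $J$. The first of these two bits is omitted when $t=0$. They are mutually exclusive, and each implies $x[J]=1$. The count in Lemma 4.1 therefore applies with $2$ in place of $b$. $\square$

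## 5 Removing the Dependence on Depth

It remains to construct small accurate sketches. Inequality (1) is additive over players, so we treat one player at a time. If her multipliers all vanish, we drop all her triggers. Otherwise we normalize them to sum to $1$ and view them as weights on $T_i$, with weight zero on non-triggers.

### 5.1 Additive Error

The idea is to cut $T_i$ into light paths. A play may cross many of them, but we show that it is charged for at most two.

**Lemma 5.1.** For $\varepsilon\in(0,1]$ and any $\lambda\ge0$, an $(\varepsilon,0)$-accurate sketch with at most $6/\varepsilon$ marks per player can be constructed in polynomial time.

*Proof.* Process $T_i$ from the leaves upward. The *residual weight* of $v$ is $\lambda_v$ plus the residual weights of its uncut children. Declare $v$ *cut* if this exceeds $\varepsilon/2$.

Different cut vertices account for disjoint sets of vertices, so there are fewer than $2/\varepsilon$ of them. Also, a downward path without cut vertices has weight at most $\varepsilon/2$, since it contributes entirely to the residual weight of its first vertex.

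Let $H$ consist of the cut vertices and their ancestors. Mark every non-root cut vertex, and every vertex of $H$ that has a sibling in $H$. The leaves of $H$ are cut, and a tree with $c$ leaves has at most $2c-2$ vertices with a sibling. Hence there are at most $6/\varepsilon$ marks.

Drop the triggers outside $H$. Anchor each other trigger at the nearest mark at or above it, or at the root if there is none. Now fix $x$.

*Dropped triggers.* Their weighted error is the expected dropped weight met by a play $z\sim x$. The vertices outside $H$ met by a play form a downward path without cut vertices. So this error is at most $\varepsilon/2$.

*Anchored triggers.* For a mark or root $v$, let $C_v$ consist of the vertices of $H$ whose nearest mark or root at or above them is $v$. Each vertex of $C_v\setminus\{v\}$ is uncut and is its parent's only child in $H$. Hence $C_v$ is a downward path, $C_v\setminus\{v\}$ has weight at most $\varepsilon/2$, and every mark strictly below $v$ lies below all of $C_v$.

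Call $v$ *broken* if $x[v]=1$ but $x$ vanishes at the last vertex of $C_v$. If $v$ is not broken, the triggers in $C_v$ have no error. If it is broken, their weighted error is at most $\frac\varepsilon2\rho_v(x)=\frac\varepsilon2q_v(x)$, by (F1).

Every mark $v'$ strictly below a broken vertex has $x[v']=0$. So the broken vertices form an antichain, and by (F2) they contribute at most $\varepsilon/2$ in total. $\square$

**Theorem 5.2 (Main theorem).** Let $\nu=\min\{n,k\}$ and $\varepsilon\in(0,1]$. For both EFCCE and EFCE, an $\varepsilon$-equilibrium with objective value at least OPT can be computed in time
$$O^*\!\left(\Big(b+1+\frac{6\nu}{k\varepsilon}\Big)^{k}\right)\ \le\ O^*\!\left(\min\Big\{(b+1+6/\varepsilon)^k,\ e^{2\nu/\varepsilon}(b+1)^k\Big\}\right).$$
With public player actions, $b$ can be replaced by $2$.

*Proof.* The infosets in $K(P)$ belong to at most $\nu$ players, so the sketch of Lemma 5.1 has load $\ell\le6\nu/\varepsilon$. Apply Lemma 3.3 with Lemma 4.1 or Lemma 4.3. The displayed inequality follows from $\nu\le k$, $b\ge2$, and $(b+1+\ell/k)^k\le(b+1)^ke^{\ell/(b+1)}$. $\square$

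For fixed $n$, the factor $e^{2\nu/\varepsilon}$ is polynomial even when $\varepsilon=1/\log N$. At that accuracy, all three solution concepts share the bounds $O^*((b+1)^k)$ and, with public actions, $O^*(3^k)$.

### 5.2 Error Relative to the Reach Probability

An additive guarantee says little about infosets that are rarely reached. We now make the dependence on the additive error polylogarithmic by also allowing a relative error. The construction uses a heavy-path decomposition [16].

**Lemma 5.3.** For $\varepsilon,\delta\in(0,1]$ and any $\lambda\ge0$, one can construct in polynomial time an $(\varepsilon,\delta)$-accurate sketch in which $O(\delta^{-1}\log^2(2/\varepsilon))$ marks are visible from each infoset.

*Proof.* If the root is a trigger, anchor it at itself. Put
$$w(I)=\sum_{\tau:\bar\tau=I}\lambda_\tau,\qquad W(I)=\sum_{J\succeq I}w(J),\qquad \eta=\delta/3.$$
Drop all triggers at infosets with $W(I)\le\varepsilon/2$. A play meets at most $\varepsilon/2$ of this weight, so the resulting error is at most $\varepsilon/2$.

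In the forest of remaining infosets, link $I$ to its child $J$ if $W(J)>W(I)/2$. This partitions the forest into *chains*. Along a path from the root, the value of $W$ at the top of a chain at least halves from one chain to the next. So the path meets $O(\log(2/\varepsilon))$ chains, and these values sum to at most $2$.

*The sketch on a chain $I_1,I_2,\dots$.* Let $a_t$ be the action at $I_t$ leading to $I_{t+1}$, if the latter exists. Set
$$S_0=\varepsilon W(I_1)/4,\qquad S_t=S_{t-1}+w(I_t).$$
Mark $I_1$. Moving down, mark $I_t$ whenever $S_t>(1+\eta)S_{t'}$, where $I_{t'}$ is the previous marked infoset. Also mark each sequence $I_ta$ of weight greater than $\eta S_t$.

Anchor marked triggers at themselves. Anchor the unmarked triggers $I_t$ and $I_ta_t$ at the last marked infoset at or above $I_t$. Drop the other triggers on the chain.

*Number of marks.* Since $S_t/S_0\le1+4/\varepsilon$, the chain has $O(\eta^{-1}\log(2/\varepsilon))$ marked infosets. The number of marked sequences at $I_t$ is at most
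$$\frac{w(I_t)}{\eta S_t}\le\frac1\eta\ln\frac{S_t}{S_{t-1}},$$
which telescopes to the same bound. The marks visible from an infoset lie on the chains met by its root path. This proves the claimed count.

*Error on a chain.* Fix $x$. Let $S(z)=S_t$ if $I_t$ is the last infoset of the chain met by $z$, and $S(z)=0$ if there is none.

A play meets at most one dropped trigger of the chain, and it does so at its last infoset on the chain. So dropped triggers contribute at most $\eta\,\mathbb E_{z\sim x}S(z)$.

Let $I_t$ be the last marked infoset of the chain with $x[I_t]=1$. If there is none, anchored triggers contribute nothing. Triggers anchored at earlier infosets have $x[\tau]=1$, and those anchored at later infosets have $x[\alpha(\tau)]=0$. So only triggers anchored at $I_t$, other than $I_t$ itself, can have an error.

Among these, $I_ta_t$ has weight at most $\eta S_t$. The others lie at the unmarked infosets directly following $I_t$, and together also have weight at most $\eta S_t$. By (F1), the contribution is at most $2\eta S_tq_{I_t}(x)\le2\eta\,\mathbb E_{z\sim x}S(z)$.

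The chain's total error is thus at most $\delta\,\mathbb E_{z\sim x}S(z)$. The sum of $S(z)$ over all chains is at most $\varepsilon/2+\sum_{I\preceq z}w(I)$. The overall error is therefore at most
$$\frac\varepsilon2+\frac{\delta\varepsilon}2+\delta\sum_\tau\lambda_\tau q_{\bar\tau}(x),$$
which proves (1). $\square$

**Theorem 5.4.** For both EFCCE and EFCE, an $(\varepsilon,\delta)$-solution can be computed in time
$$O^*\!\left(\big(b+O(\delta^{-1}\log^2(2/\varepsilon))\big)^k\right).$$
For EFCCE, a distribution with total gap at most $\varepsilon$ and objective value at least OPT can be computed in time
$$O^*\!\left(\big(b+O(\varepsilon^{-1}\log^2(N/\varepsilon))\big)^k\right).$$
With public player actions, $b$ can be replaced by $2$.

*Proof.* The first claim combines Lemmas 3.3, 4.1, 4.3 and 5.3. For the second, compute an $(\varepsilon/(2N),\varepsilon/2)$-solution. For EFCCE we have $\bar\tau=\tau$. By (F2), the gains over any antichain then sum to at most $\varepsilon$. $\square$

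Since $(\ln N)^j\le j!\,N$, the second bound is fixed-parameter tractable in $(b,k,1/\varepsilon)$.

## 6 Hardness of Computing Optimal Equilibria

Besides FPT $\ne$ W[1], we use two standard hypotheses about formulas with $V$ variables.

- *SETH* [10]: for every $\gamma>0$ there is an $s$ such that $s$-SAT cannot be solved in time $O(2^{(1-\gamma)V})$.
- *Gap-ETH* [4, 12]: for some $\kappa,c_0>0$, time $O(2^{c_0V})$ does not suffice to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\kappa$ fraction of the clauses.

As in the reduction of [18], a player's private type will name a variable, and her stopping decision will encode its value. In that reduction, the objective reads the trigger directly. An objective on terminal nodes cannot do this, so we have to carry the value through the incentive constraints.

### 6.1 A Common Construction

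A *system* has $r$ variables over $[m]$ and a set $\mathcal C$ of constraints. Each constraint $C$ is a nonempty list of nonempty *boxes* $S_1\times\dots\times S_r$, and is satisfied by the points of their union. It has a nonempty scope $B(C)\subseteq[r]$ of size at most $s$, outside which all sides equal $[m]$. We use two kinds of systems.

- *From $r$-CLIQUE* on a graph with vertex set $[m]$ and at least one edge. Each pair of variables has a constraint, with one box per ordered edge.
- *From $s$-SAT*, by the standard grouping of variables [15]. Split the $V$ variables into $r$ blocks, take $m\ge2^{\lceil V/r\rceil}$, and map $[m]$ onto the assignments of each block. Each clause is a constraint, with one box per literal.

Write $m=\beta R$. In both of our games, chance privately gives Player 1 a *type* $j\in[r]$, and everyone observes all later moves.

1. *Exit stage.* There are $R$ rounds. In round $t$, Player 1 either continues or takes one of the exits $e\in\{(t-1)\beta+1,\dots,t\beta\}$.
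2. *Check stage.* If she never exits, she names a constraint $C$. Player 2 selects a box of $C$. Chance then announces $j$, and Player 2 names a value $a$ in the $j$th side of the box.

Choices in the check stage are spelled out in binary. The games are timeable and have perfect recall. Nodes of one public state share their public history, so Player 1 has at most $r$ last infosets there and Player 2 has at most one.

A pure profile determines an exit $e_j\in[m]\cup\{\infty\}$ for each type, where $\infty$ means never exiting. It also determines Player 2's answers $a_{C,j}$. He chooses the box before learning $j$, so
$$(a_{C,1},\dots,a_{C,r})\text{ satisfies }C.\tag{4}$$

### 6.2 Exact Equilibria

**Theorem 6.1.** The following hold for two-player games with public player actions, for every function $f$ and all constants $\gamma\in(0,1)$ and $c\ge1$.

1. For EFCCE and EFCE, deciding whether $\mathrm{OPT}\ge0$ is W[1]-hard in $k$, even with $b=2$.
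2. Under SETH, neither problem can be solved in time $O^*(f(k)d^{(1-\gamma)k})$, even with $b=2$.
3. Under SETH, the EFCE problem cannot be solved in time $O^*(f(k)(bd)^{(1-\gamma)k})$, either on games with $b=\Theta(d)$ or on games with $d=O(\log b)$.
4. Under Gap-ETH, $\varepsilon$-solutions for neither concept can be computed in time $O^*(2^{o(1/\varepsilon)}c^k)$, even with $b=2$.

Part 3 shows that the difference between $(b+d-1)^k$ for EFCCE and $(bd)^k$ for EFCE is inherent. It also shows that public actions cannot remove $b$ from the exact EFCE bound.

We complete the game as follows. Each type has probability $1/(2r)$. With the remaining probability $1/2$, chance secretly starts an *audit*, in which it moves in place of Player 1. It continues in every round, names a uniform $C$, and later announces a uniform $j\in B(C)$. Let $\zeta$ be this distribution of $(C,j)$, and let $\zeta_j$ be its marginal on $j$.

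After an exit $e$, the type is announced and Player 2 accepts or rejects. Player 1 receives $1-e/m$ on acceptance and $0$ on rejection. At the end of the check stage she receives $1-a/m$. Player 2 always receives $0$.

Put $\phi(e)=e^2$ for $e\in[m]$ and $\phi(\infty)=-2m^2-1$. The objective is $2r\zeta_j\phi(e)$ when type $j$ takes exit $e$, including $e=\infty$. In an audit it is $-2a^2$. Thus
$$g(x)=\mathbb E_{(C,j)\sim\zeta}\big[\phi(e_j)-a_{C,j}^2\big].\tag{5}$$
This game has public player actions, $k\le r+1$ and $b=\beta+1$. Its depth is $R$ plus a term logarithmic in the size of the system.

**Lemma 6.2.** If the system is satisfiable, then $\mathrm{OPT}\ge0$ for both concepts. If every assignment violates at least a $\kappa$ fraction of the constraints, then:

- every exact EFCE has $g(\mu)\le-\kappa/s$;
- when $\beta=1$, every $\varepsilon$-equilibrium of either kind has $g(\mu)\le8rm^2\varepsilon-\kappa/s$.

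*Proof.* Let $e^*$ be a satisfying assignment. Type $j$ takes exit $e_j^*$, and Player 2 accepts only this exit from her. For each $C$, he selects a box containing $e^*$ and answers $e_j^*$. Any strategy of type $j$ earns $1-e_j^*/m$ or $0$, so this profile is a Nash equilibrium. By (5), its objective value is $0$.

For the other direction, define
$$\Delta_{C,j}=\begin{cases}e_j(e_j-a_{C,j})&\text{if }e_j\le m,\\-m^2&\text{if }e_j=\infty.\end{cases}$$
Using $e^2-a^2=2e(e-a)-(e-a)^2$, we obtain in both cases
$$\phi(e_j)-a_{C,j}^2\le2\Delta_{C,j}-\mathbf 1[e_j\ne a_{C,j}].$$

Fix a pure profile, and replace its infinite exits by arbitrary values to get an assignment. By (4), each constraint violated by this assignment has some $j\in B(C)$ with $e_j\ne a_{C,j}$. Hence
$$g(\mu)\le2\,\mathbb E_\zeta\mathbb E_\mu\Delta_{C,j}-\kappa/s.\tag{6}$$

Fix $C$ and $j$, and let $y$ be the continuation "never exit, then name $C$". If $\tau$ is the EFCE trigger for exit $e$ of type $j$, then
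$$2rm\,G_\tau(x,y)\ge\mathbf 1[e_j=e]\,(e-a_{C,j}).$$
Multiplying by $e$ and summing over $e$ shows that $\mathbb E_\mu\Delta_{C,j}\le0$ in an exact EFCE. With (6), this proves the first item.

Now let $\beta=1$, and let $I_t$ be the infoset of type $j$ in round $t$. Then
$$2rm\,G_{I_t}(x,y)\ge\mathbf 1[t\le e_j\le m]\,(e_j-a_{C,j})-m\,\mathbf 1[e_j=\infty].$$
The right-hand sides sum over $t\in[m]$ to $\Delta_{C,j}$. For either concept, $G_{I_t}(\mu,y)\le2\varepsilon$, because $G_{I_t}$ is the sum of the gains of its two sequence triggers. So $\mathbb E_\mu\Delta_{C,j}\le4rm^2\varepsilon$, and (6) gives the second item. $\square$

*Proof of Theorem 6.1.* Taking $\kappa=1/|\mathcal C|$ in Lemma 6.2 shows that $\mathrm{OPT}\ge0$ exactly when the system is satisfiable. For EFCCE this uses $\beta=1$. The clique system gives part 1.

For parts 2 and 3, use the $s$-SAT system with constant $r$ and $m=\Theta(2^{V/r})$. The game has encoding length $m\,\mathrm{poly}(V)$. Choose $\beta=1$ for part 2, and $\beta=R$ or $R=1$ for part 3. In each case $bd\le m\,\mathrm{poly}(V)$. The supposed algorithm would run in time
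$$m^{(1-\gamma)(r+1)+O(1)}\,\mathrm{poly}(V),$$
where the $O(1)$ is independent of $r$ and $s$. For a large enough $r$, independent of $s$, this is $O(2^{(1-\gamma/2)V})$, contradicting SETH.

For part 4, use 3-SAT with blocks of constant size $t$. Take $m=2^t$, $r=\lceil V/t\rceil$, $\beta=1$ and $\varepsilon=\kappa/(27rm^2)$. By Lemma 6.2, an $\varepsilon$-solution has nonnegative objective value in the satisfiable case and negative value in the other case. Since $1/\varepsilon=O(V)$, the supposed algorithm would take time $2^{o(V)}c^{V/t}$. For large $t$ this contradicts Gap-ETH. $\square$

### 6.3 Approximate Equilibria

Finally, we show that for EFCE the bound $(b+1+6/\varepsilon)^k$ has the right exponent, and that the total-gap guarantee of Theorem 5.4 does not carry over.

**Theorem 6.3.** The following hold for EFCE in three-player games, for every computable $f$ and every constant $\gamma\in(0,1)$.

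1. Under SETH, $\varepsilon$-solutions cannot be computed in time $O^*(b^{f(k)}(1/\varepsilon)^{(1-\gamma)k})$.
2. Unless FPT = W[1], no algorithm finds a distribution with total gap at most $\varepsilon$ and objective value at least $\mathrm{OPT}-\varepsilon$ in time $O^*((b\log N)^{f(k,\varepsilon)})$.

*Proof.* We use the polynomial designs of Nisan and Wigderson [13]. Let $t=\lceil\log_2m\rceil$, and let $\mathbb F$ be a prime field with $2t\le|\mathbb F|\le4t$. Give each $e\in[m]$ a distinct polynomial of degree less than $t$, and let $A_e\subseteq\mathbb F^2$ be its graph. Then $|A_e\cap A_{e'}|\le|A_e|/2$ whenever $e\ne e'$.

*The game.* Player 3 first secretly chooses $\omega\in(\mathbb F^2)^r$. Chance draws a uniform type $j$, and the construction of Section 6.1 is played with $\beta=1$.

Every exit pays Player 1 exactly $1/2$. After Player 2 names $a$ in the check stage, Player 1 makes one more choice, spelled out in binary. She either passes and receives $1/2$, or bets on some $e\ne a$ and receives $\mathbf 1[\omega_j\in A_e]$. The other players always receive $0$.

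The objective is $1$ if type $j$ takes an exit $e$ with $\omega_j\in A_e$. Otherwise it is $0$, and we say that type $j$ *fails*. This game has $k\le r+2$ and $b\le(4t)^{2r}$.

*Satisfiable systems.* Given a satisfying assignment $e^*$, Player 3 draws $\omega$ uniformly from $\prod_jA_{e_j^*}$. Type $j$ takes exit $e_j^*$. Player 2 selects a box containing $e^*$ and answers $e_j^*$. Every available bet then wins with probability at most $1/2$. So this is a Nash equilibrium, and $\mathrm{OPT}=1$.

*Unsatisfiable systems.* Fix $\mu$. By (4), every pure profile has $e_j\ne a_{C,j}$ for some $C$ and $j$. So some $C$ satisfies
$$\sum_j\Pr_\mu[e_j\ne a_{C,j}]\ge1/|\mathcal C|.$$
At the trigger for exit $e$ of type $j$, use the following continuation: never exit, name $C$, pass if $a=e$, and otherwise bet on $e$. For a pure profile, the gains at the $m$ exit triggers of type $j$ sum to at least
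$$\frac1r\Big(\frac12\mathbf 1[e_j\ne a_{C,j}]-\mathbf 1[j\text{ fails}]\Big).$$
The $rm$ exit triggers form an antichain, and their expected gains satisfy
$$\sum_\tau G_\tau(\mu,y_\tau)\ge\frac1{2r|\mathcal C|}-(1-g(\mu)).\tag{7}$$

*Part 1.* Use the $s$-SAT system with constant $r$ and $m=2^{\lceil V/r\rceil}$, and put $\varepsilon=1/(3r^2m|\mathcal C|)$. By (7), an $\varepsilon$-solution has objective value $1$ exactly when the formula is satisfiable. Here $b=\mathrm{poly}(V)$, $1/\varepsilon\le m\,\mathrm{poly}(V)$, and the game has encoding length $m^2\,\mathrm{poly}(V)$. The calculation in Theorem 6.1 again contradicts SETH.

*Part 2.* Use the clique system with $\varepsilon=1/(5r|\mathcal C|)$, which depends only on $r$. By (7), the output has objective value at least $1-\varepsilon$ exactly when there is a clique. Every power of $\log m$ whose exponent depends only on $r$ is at most $f'(r)\,m$ for some function $f'$. So both the reduction and the supposed algorithm would run in fixed-parameter time. $\square$

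## 7 Conclusions and Future Research

Depth is an inherent cost of computing exact optimal EFCCEs and EFCEs. It disappears once each incentive constraint may be violated by $\varepsilon$, with no loss in the objective. Several questions remain.

1. Is the exponent of $1/\varepsilon$ in Theorem 5.2 also optimal for EFCCE?
2. Is the dependence on the number of players in the factor $e^{2\nu/\varepsilon}$ necessary?
3. Theorem 6.3 uses a slowly growing branching factor. Is optimal EFCE with total gap $\varepsilon$ fixed-parameter tractable in $(k,1/\varepsilon)$ when $b$ is constant?
4. Our algorithms rely on the ellipsoid method, and we have not implemented them. Can sketches speed up the pricing step of column generation in practice?
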